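\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\Smt}{\widehat{S}^{\mathrm{mt}}}
\newcommand{\wt}{\widetilde}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The Optimal Multitaper Estimate for Irregular Samples\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bronez's method extends Thomson's multitaper spectral estimate to samples taken at arbitrary times. Its tapers have the least possible spectral leakage, but every analysis band has its own generalized eigenvalue problem, and the resulting $O(N^4)$ cost has led practitioners to use other estimators. We show that Bronez's estimate can be computed in near-linear time. Given $N$ samples at arbitrary times in a record of $T$ Nyquist intervals, we evaluate the estimate on $m$ sliding bands, keeping in each band the tapers that meet a given leakage tolerance, in $O(N\Lambda^2+T\Lambda^4+m\Lambda^5)$ operations. Here $\Lambda$ is logarithmic in the problem size, the conditioning and the accuracy. No assumption is made about the sampling pattern or the clustering of eigenvalues, and no taper is computed. The algorithm moves the edges of the band through the spectrum with a Levinson-type recursion on $5\times5$ matrices. We also treat a prescribed number of tapers, and we prove that $O(\Lambda^2)$ bits of precision suffice.
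\end{abstract}

\section{Introduction}
Many time series are not recorded at equally spaced times. Telescopes observe only at night, instruments drop out, and the dates of the layers in a sediment core are not chosen by the analyst. A main obstacle to estimating a power spectrum from such data is spectral leakage, by which power at strong frequencies contaminates the estimate at weak ones.

For equally spaced samples, the standard remedy is the method of Thomson \cite{Thomson}, which averages periodograms tapered by the first $K$ Slepian sequences of half-bandwidth $W$. Karnik, Romberg and Davenport \cite{KRD} gave a nonasymptotic analysis of this method. They showed that at high dynamic range one should keep only the tapers whose leakage is below a small tolerance. They also showed that the estimate can be evaluated on a frequency grid to accuracy $\eps$ with $O(\log(NW)\log\frac1\eps)$ FFTs, however large $K$ is. Their algorithm rests on two facts: the tapers for different bands are modulations of each other, and all but a few concentration eigenvalues are close to $0$ or $1$.

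In 1988, Bronez \cite{Bronez} found the tapers of least leakage for arbitrary sampling times. Both facts fail for these tapers. The usual implementation solves an $N\times N$ generalized eigenvalue problem in each of about $N$ bands, at a total cost of $O(N^4)$ \cite{Cui,GB}. Existing work avoids this cost by changing the estimator or restricting the samples.
\begin{itemize}
\item Springford, Eadie and Thomson \cite{SET} and Cui, Brinkmann and Worrell \cite{Cui} interpolate Slepian sequences to the sampling times and use the same tapers in every band. These tapers do not in general minimize leakage.
\item Geoga and Beckman \cite{GB} design quadrature weights that reproduce a chosen spectral window. This gives a different estimator.
\item Chave \cite{Chave} treats equally spaced data with gaps. One eigenvalue problem then serves all bands, but it must still be solved, and each taper needs an FFT.
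\end{itemize}
Fast direct solvers exist for a single nonuniform Fourier system \cite{WEB}. Applying such a solver to each band separately would still take quadratic time. To our knowledge, no subquadratic algorithm for Bronez's estimate was known.

Our results are the following.
\begin{itemize}
\item For arbitrary sampling times, Bronez's estimate with a leakage tolerance can be evaluated on all $m$ bands in $N+T+m$ operations times a polylogarithmic factor, where $T$ is the record length (Theorem~\ref{thm:main}). This count includes all precomputation. The bands may overlap heavily, and their width may vary with frequency.
\item A bound of the same form holds for a prescribed number of tapers, provided either that the bands have bounded total length, or that one bandwidth and taper count are applied to equally spaced data with arbitrary gaps (Theorem~\ref{thm:fixedK}).
\item Both results follow from an algorithm that evaluates the Gaussian likelihood for every position of a band-limited source at once (Theorem~\ref{thm:scan}).
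\item Polylogarithmic precision suffices, so the bit complexity is also near-linear (Theorem~\ref{thm:bits}).
\end{itemize}

Several of our tools are classical. Displacement structure is due to Kailath, Kung and Morf \cite{KKM}, and it has recently been applied to multiband prolate matrices \cite{GHM}. The Toeplitz structure of nonuniform sampling in the frequency variable was exploited in \cite{FGS}. Our divide-and-conquer scheme follows the superfast Toeplitz solvers \cite{BGY,AG}. The principle that a few quantities attached to the endpoints of an interval evolve in a closed system as the endpoints move is familiar from the theory of Fredholm determinants \cite{JMMS,Borodin}. We also use Gregory's quadrature rule and a sinc approximation of the sign function \cite{Stenger}. What is new is the recursion that slides a band over arbitrary samples, its finite-precision analysis, and the resulting complexity bounds.

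Section~\ref{sec:method} defines the estimate and describes the structure that we use. Section~\ref{sec:stat} gives a short statistical justification of the leakage tolerance. Section~\ref{sec:fast} states the main theorems, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:stat} and~\ref{app:fast}.

\section{The Multitaper Method for Irregular Samples}\label{sec:method}

\subsection{Traditional view}
Let $x\in\C^N$ contain samples taken at arbitrary times $t_0,\dots,t_{N-1}\in[0,T]$, where $T\ge1$. We choose the unit of time so that the signal band is $[-\frac12,\frac12]$. A \emph{band} is a closed subinterval $\cA$ of the signal band. Define
\[
e_f[n]=e^{j2\pi ft_n},\qquad B_\cA=\int_\cA e_fe_f^*\,df,\qquad B=B_{[-1/2,1/2]}+\rho\Id .
\]
The parameter $\rho\in[0,1]$ allows for white measurement noise, and Bronez takes $\rho=0$. We assume that a number $\beta\in(0,1]$ with $B\succeq\beta\Id$ is known. One may take $\beta=\rho$ if $\rho>0$, and $\beta=1$ if the times are distinct integers.

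The tapers for the band $\cA$ solve
\[
B_\cA w_k=\lambda_kBw_k,\qquad W^*BW=\Id,\qquad 1\ge\lambda_0\ge\dots\ge\lambda_{N-1}\ge0,
\]
where $W=[w_0\ \cdots\ w_{N-1}]$. The leakage of $w_k$ is $w_k^*(B-B_\cA)w_k=1-\lambda_k$. By Ky Fan's theorem, the first $K$ tapers have the least total leakage among all $B$-orthonormal families of size $K$. Bronez's estimate of the spectral density in $\cA$ is
\[
\Smt_K(\cA)=\frac1K\sum_{k=0}^{K-1}\hS_k(\cA),\qquad \hS_k(\cA)=|w_k^*x|^2 .
\]
When $t_n=n$ and $\rho=0$, this is Thomson's estimate. Following the recommendation of \cite{KRD}, we are mainly interested in choosing $K$ by a leakage tolerance $\delta$, that is, in
\[
K=K_\delta(\cA)=\#\{k:1-\lambda_k\le\delta\}.
\]
We measure numerical errors against the energy
\[
\cE=x^*B^{-1}x=\sum_{k=0}^{N-1}\hS_k(\cA).
\]
It does not depend on $\cA$, and it equals $\|x\|_2^2$ in Thomson's setting.

\subsection{Linear algebra view}
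The algorithm of \cite{KRD} treats each eigenvalue that is far from both $0$ and $1$ individually. For irregular samples there may be too many of these. For example, if $t_n=2n$, $\rho=0$ and $|\cA|=\frac14$, then $B_\cA$ is unitarily equivalent to one half of a prolate matrix, and about $N/2$ eigenvalues are close to $\frac12$.

We therefore work with the two functions
\begin{equation}\label{eq:FD}
\begin{aligned}
F_\cA(\theta)&=x^*(B-\theta B_\cA)^{-1}x=\sum_k\frac{\hS_k(\cA)}{1-\theta\lambda_k},\\
\Delta_\cA(\theta)&=\det(B-\theta B_\cA)=\det B\,\prod_k(1-\theta\lambda_k).
\end{aligned}
\end{equation}
A step function of $\lambda$ is well approximated by a rational function of low degree. Hence a few values of $F_\cA$ and $\Delta_\cA$ at complex points $\theta$ determine the estimate, wherever the eigenvalues lie.

The matrix $B-\theta B_\cA$ is formally the covariance matrix of a spectrum with four jumps. Modulation translates this spectrum. After the frequency axis is discretized, a translation by one grid point changes the spectrum only at the four jumps, so it changes the matrix by rank at most four. This holds for all sampling times. We will use it to move a band edge by one grid point at an amortized cost that is polylogarithmic in $T$.

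\section{Statistical Properties and Spectral Leakage}\label{sec:stat}
We first record why the choice $K=K_\delta(\cA)$ is appropriate for any sampling pattern. In this section only, we assume that
\[
x\sim\mathcal{CN}(0,R),\qquad R=\int_{-1/2}^{1/2}S(f)e_fe_f^*\,df+\nu\Id,\qquad S\ge0,\quad \nu\ge0 .
\]
For $D\ge2$, let $\mathcal F_D$ be the class of such models in which $S$ equals a constant $s\in[1,2]$ on $\cA$, $S\le D$ elsewhere, and $\nu\le\rho D$.

\begin{theorem}\label{thm:stat}
Let $K=K_\delta(\cA)\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $S\le S_{\max}$, that $\nu\le\rho S_{\max}$, and that $S_-\le S\le S_+$ on $\cA$, where $S_-\ge0$. Then for $f\in\cA$,
\[
\bigl|\mathbb E\,\Smt_K(\cA)-S(f)\bigr|\le S_+-S_-+\delta S_{\max},\qquad
\operatorname{Var}\Smt_K(\cA)\le\frac{(S_++\delta S_{\max})^2}{K}.
\]
\item[(b)] Let $\delta=1/(D\sqrt N)$. As an estimate of $s$, $\Smt_K(\cA)$ has mean squared error at most $10/K$ on $\mathcal F_D$. Every estimator of $s$ has mean squared error at least $1/(8(K+1))$ at some model in $\mathcal F_{ND}$.
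\end{enumerate}
\end{theorem}

Part (a) is a direct analogue of bounds in \cite{Bronez,KRD}. Part (b) says that no estimator, quadratic or not, improves on this error by more than a constant factor if the dynamic range is allowed to be $N$ times larger. Since $\mathbb E\,\cE\le ND$ on $\mathcal F_D$, numerical tolerances that are polynomially small in $ND$ are enough for statistical purposes.

\section{Fast Algorithms}\label{sec:fast}
We call bands $\cA_i=[a_i,c_i]$, $i=1,\dots,m$, \emph{ordered} if $a_1\le\dots\le a_m$ and $c_1\le\dots\le c_m$. For example, the bands $[f-W(f),f+W(f)]$ at increasing frequencies $f$ are ordered whenever $W(\cdot)$ is $1$-Lipschitz. We fix tolerances $\gamma,\eps\in(0,\frac12)$ and put
\[
\Lambda=\log\frac{NTm}{\beta\gamma\eps}.
\]
Until Theorem~\ref{thm:bits}, we count arithmetic operations and evaluations of elementary functions at unit cost. We begin with the functions in \eqref{eq:FD}.

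\begin{theorem}\label{thm:scan}
Let $\cA_1,\dots,\cA_m$ be ordered bands, and let $\theta\in\C$ satisfy
\begin{equation}\label{eq:adm}
|\theta|\le1/\gamma\qquad\text{and}\qquad|1-\theta\lambda|\ge\gamma\quad\text{for all }\lambda\in[0,1].
\end{equation}
After $O((N+T)\Lambda^2)$ operations that do not depend on $\theta$, one can compute in $O(T\Lambda^2+m\Lambda^3)$ operations numbers $\wt F_i$ and $\wt\Delta_i$ such that, for all $i$,
\[
|\wt F_i-F_{\cA_i}(\theta)|\le\eps\cE,\qquad|\wt\Delta_i/\Delta_{\cA_i}(\theta)-1|\le\eps .
\]
\end{theorem}

For real $\theta<0$, the quantity $-F_\cA(\theta)-\log\Delta_\cA(\theta)$ is, up to a constant, the Gaussian log-likelihood of a flat background plus a source of level $|\theta|$ in $\cA$. Theorem~\ref{thm:scan} thus evaluates this likelihood for every position of the source in near-linear total time.

A sharp cutoff is discontinuous when an eigenvalue crosses it, so we state the next results in a form that needs no eigenvalue gap. We call weights $g_k\in[0,1]$ a \emph{$\gamma$-cutoff at $\mu$} if $g_k=1$ whenever $\lambda_k\ge\mu+\gamma$, and $g_k=0$ whenever $\lambda_k\le\mu-\gamma$. Our main result is the following.

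\begin{theorem}\label{thm:main}
Let $\cA_1,\dots,\cA_m$ be ordered bands and let $\delta\in(0,1)$. In
\[
O(N\Lambda^2+T\Lambda^4+m\Lambda^5)
\]
operations, one can compute numbers $\wt P_i$ and $\wt K_i$ with the following property. For each $i$ there is a $\gamma$-cutoff $(g_k)$ at $1-\delta$ for the band $\cA_i$ such that
\begin{equation}\label{eq:guar}
\Bigl|\wt P_i-\sum_kg_k\hS_k(\cA_i)\Bigr|\le\eps\cE,\qquad\Bigl|\wt K_i-\sum_kg_k\Bigr|\le\eps .
\end{equation}
In particular, suppose that no eigenvalue of $\cA_i$ is within $\gamma$ of $1-\delta$. Then rounding $\wt K_i$ gives $K=K_\delta(\cA_i)$, and if $K\ge1$,
\[
\bigl|\wt P_i/K-\Smt_K(\cA_i)\bigr|\le\frac{\eps}{K}\,\cE .
\]
\end{theorem}

The last hypothesis costs almost nothing. It holds for all $m$ bands at once, except for a set of $\delta$ of measure at most $2\gamma mN$, and $\gamma$ enters the running time only through its logarithm. The error bound has the same form as Theorem 6 of \cite{KRD}. When $T=O(N+m)$, the running time is within logarithmic factors of the time needed to read the input and write the output.

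One may instead prescribe the number of tapers in each band, as Bronez did.

\begin{theorem}\label{thm:fixedK}
Let $\cA_1,\dots,\cA_m$ be any bands, with total length $\ell=\sum_i|\cA_i|$, and let $1\le K_i<N$ be integers. In
\[
O\bigl(N\Lambda^2+T(1+\ell)\Lambda^5+m\Lambda^6\bigr)
\]
operations, one can compute numbers $\wt P_i$ such that, for each $i$, \eqref{eq:guar} holds with $\wt K_i=K_i$ for some $\gamma$-cutoff. If $\lambda_{K_i-1}-\lambda_{K_i}\ge2\gamma$ for the band $\cA_i$, then
\[
\bigl|\wt P_i/K_i-\Smt_{K_i}(\cA_i)\bigr|\le\frac{2\eps}{K_i}\,\cE .
\]
If the times are distinct integers, and all bands have the same width and the same $K_i$, then $\ell$ can be omitted from the operation count.
\end{theorem}

Bands that cover the spectrum with bounded overlap have $\ell=O(1)$. The last assertion gives the missing-data estimate of \cite{Chave} on a fine frequency grid, for any pattern of gaps.

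Finally, the matrices involved can be very ill-conditioned, and the recursion behind these theorems has $O(T)$ steps. A loss of a few bits per step would make the operation counts meaningless. The next theorem rules this out.

\begin{theorem}\label{thm:bits}
Suppose that each input number is given with $O(\Lambda^2)$ bits. Then the guarantees of Theorems~\ref{thm:scan}--\ref{thm:fixedK} can be achieved in floating-point arithmetic with $O(\Lambda^2)$-bit words. The number of bit operations exceeds the stated operation counts by a factor of at most $\Lambda^{O(1)}$.
\end{theorem}

\section{Conclusions}\label{sec:concl}
We have shown that the multitaper estimate of least leakage can be computed in near-linear time for arbitrary sampling times. The fast algorithm does not need equally spaced samples or clustered eigenvalues. It needs only that a band has two edges.

The results have three limitations. First, they are complexity bounds. We have not implemented the algorithm or optimized the logarithmic factors, and for equally spaced samples with a fixed bandwidth the method of \cite{KRD} is faster. Second, the cost grows with the record length $T$, which can be much larger than $N$ for very sparse samples. Third, for non-integer times and heavily overlapping bands, we obtain near-linear time when the tapers are chosen by a leakage tolerance, but not when their number is prescribed.

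\begin{thebibliography}{99}\small
\bibitem{Thomson} D. J. Thomson. Spectrum estimation and harmonic analysis. \emph{Proc. IEEE}, 70, 1982.
\bibitem{KRD} S. Karnik, J. Romberg, and M. A. Davenport. Thomson's multitaper method revisited. arXiv:2103.11586, 2021.
\bibitem{Bronez} T. P. Bronez. Spectral estimation of irregularly sampled multidimensional processes by generalized prolate spheroidal sequences. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 36, 1988.
\bibitem{Cui} J. Cui, B. H. Brinkmann, and G. A. Worrell. A fast multitaper power spectrum estimation in nonuniformly sampled time series. arXiv:2407.01943, 2024.
\bibitem{GB} C. J. Geoga and P. G. Beckman. Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492, 2025.
\bibitem{SET} A. Springford, G. M. Eadie, and D. J. Thomson. Improving the Lomb--Scargle periodogram with the Thomson multitaper. \emph{Astron. J.}, 159, 2020.
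\bibitem{Chave} A. D. Chave. A multitaper spectral estimator for time-series with missing data. \emph{Geophys. J. Int.}, 218, 2019.
\bibitem{WEB} H. Wilber, E. N. Epperly, and A. H. Barnett. Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semiseparable least squares. \emph{SIAM J. Sci. Comput.}, 2025.
\bibitem{KKM} T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.}, 68, 1979.
\bibitem{GHM} L. Gomez, H. Huber, and A. Mayeli. Displacement structure and eigenvalue bounds for multiband prolate matrices. arXiv:2610.32082, 2026.
\bibitem{FGS} H. G. Feichtinger, K. Gr\"ochenig, and T. Strohmer. Efficient numerical methods in non-uniform sampling theory. \emph{Numer. Math.}, 69, 1995.
\bibitem{BGY} R. P. Brent, F. G. Gustavson, and D. Y. Y. Yun. Fast solution of Toeplitz systems of equations and computation of Pad\'e approximants. \emph{J. Algorithms}, 1, 1980.
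\bibitem{AG} G. S. Ammar and W. B. Gragg. Superfast solution of real positive definite Toeplitz systems. \emph{SIAM J. Matrix Anal. Appl.}, 9, 1988.
\bibitem{JMMS} M. Jimbo, T. Miwa, Y. M\^ori, and M. Sato. Density matrix of an impenetrable Bose gas and the fifth Painlev\'e transcendent. \emph{Physica D}, 1, 1980.
\bibitem{Borodin} A. Borodin. Discrete gap probabilities and discrete Painlev\'e equations. \emph{Duke Math. J.}, 117, 2003.
\bibitem{Stenger} F. Stenger. \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer, 1993.
\bibitem{GG} J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, 3rd edition, 2013.
\bibitem{AD} C. Anderson and M. D. Dahleh. Rapid computation of the discrete Fourier transform. \emph{SIAM J. Sci. Comput.}, 17, 1996.
\bibitem{Higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, 2nd edition, 2002.
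\end{thebibliography}

\appendix
\section{Proof of Results in Section~\ref{sec:stat}}\label{app:stat}
For part (a), we have $S_-B_\cA\preceq R\preceq S_+B_\cA+S_{\max}(B-B_\cA)$. Hence the covariance matrix $Q$ of $(w_k^*x)_{k<K}$ satisfies
\[
(1-\delta)S_-\Id\preceq Q\preceq(S_++\delta S_{\max})\Id .
\]
The estimate has mean $\tr Q/K$ and variance $\|Q\|_F^2/K^2$ \cite[Lemma 2]{KRD}, and (a) follows. In the setting of (b), this gives a mean squared error of at most $1/N+9/K\le10/K$.

For the lower bound, let $h=(K+1)^{-1/2}$. Consider the two models in $\mathcal F_{ND}$ with $R=sB_\cA+ND(B-B_\cA)$ and $s\in\{1,1+h\}$. The $N$ numbers $w_k^*x$ determine $x$, and they are independent with variances $s\lambda_k+ND(1-\lambda_k)$. The ratio of the two variances is $1+h\mu_k$, where
\[
\mu_k=\frac{\lambda_k}{\lambda_k+ND(1-\lambda_k)} .
\]
We have $\mu_k\le1$ for all $k$, and $\mu_k\le N^{-1/2}$ for $k\ge K$. The Kullback--Leibler divergence is therefore
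\[
\sum_k\bigl(h\mu_k-\log(1+h\mu_k)\bigr)\le\tfrac12h^2(K+1)=\tfrac12 .
\]
By Pinsker's inequality, the total variation distance is at most $\frac12$. Since $(\hat s-1)^2+(\hat s-1-h)^2\ge h^2/2$ for every $\hat s$, the two mean squared errors of any estimator sum to at least $h^2/4$. \qed

\section{Proof of Results in Section~\ref{sec:fast}}\label{app:fast}
Throughout, we use the notation
\[
L=2\lceil16T\rceil,\qquad E=\diag\bigl(e^{j2\pi t_n/L}\bigr),\qquad u_k=L^{-1/2}e_{k/L}\quad(k\in\Z).
\]
The matrix $E$ is unitary, and $u_{k+1}=Eu_k$.

\subsection{Replacing band integrals by sums}
The first lemma is Gregory's quadrature rule with arbitrary endpoints.

\begin{lemma}\label{lem:quad}
Let $q\ge1$. To each $a\in\R$ one can assign, in $O(q^2)$ operations, real weights $\omega_0(a),\dots,\omega_{q-1}(a)$ of modulus at most $2\cdot4^q$ with the following property. Let $G_a=\sum_{l<q}\omega_l(a)u_{\fl{aL}+l}u_{\fl{aL}+l}^*$. Then for all $a\le c$, the matrix
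\[
\wt B_{[a,c]}=\sum_{\fl{aL}\le k<\fl{cL}}u_ku_k^*+G_c-G_a
\]
satisfies $\|\wt B_{[a,c]}-B_{[a,c]}\|\le N2^{-q}$.
\end{lemma}

\begin{proof}
Let $s=aL-\fl{aL}$ and define
\[
h_a(\zeta)=\frac{\zeta^s}{\log\zeta}-\frac1{\zeta-1}.
\]
This function is analytic for $|\zeta-1|<1$. On $|\zeta-1|=\frac12$ we have $|\zeta^s|\le\frac32$ and $|\log\zeta|\ge\log\frac32$, so $|h_a|\le6$. Its $r$th Taylor coefficient at $1$ is therefore at most $6\cdot2^r$ in modulus. Let $\sum_{l<q}\omega_l(a)\zeta^l$ be its Taylor polynomial of degree $q-1$ at $1$. The weights are real, satisfy $|\omega_l(a)|\le\sum_{r<q}6\cdot4^r\le2\cdot4^q$, and can be found by a power series division and a change of basis. For $|\zeta-1|\le\frac14$, this polynomial is within $12\cdot2^{-q}$ of $h_a$.

Now fix $n,n'$ and put $\zeta=e^{j2\pi(t_n-t_{n'})/L}$. Then $|\zeta-1|\le2\pi T/L<\frac14$, the $(n,n')$ entry of $u_ku_k^*$ is $\zeta^k/L$, and
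\[
L\,B_{[a,c]}[n,n']=\frac{\zeta^{cL}-\zeta^{aL}}{\log\zeta}
=\sum_{\fl{aL}\le k<\fl{cL}}\zeta^k+\zeta^{\fl{cL}}h_c(\zeta)-\zeta^{\fl{aL}}h_a(\zeta),
\]
with the case $\zeta=1$ understood as a limit. Each entry of $\wt B_{[a,c]}-B_{[a,c]}$ is thus at most $24\cdot2^{-q}/L\le2^{-q}$ in modulus.
\end{proof}

\subsection{Moving a band edge by one grid point}
Fix $\rho'>0$ and a number $\theta$ satisfying \eqref{eq:adm}. A \emph{state} is a list of integers $-L/2=b_1\le b_2\le b_3\le b_4\le L/2$. To each state we attach the matrices
\[
C=\rho'\Id+\sum_{b_1\le k<b_4}u_ku_k^*-\theta\sum_{b_2\le k<b_3}u_ku_k^*,\qquad
Y=[\,x\ \ u_{b_1}\ \ u_{b_2}\ \ u_{b_3}\ \ u_{b_4}\,].
\]
The columns of $Y$ are denoted $y_0,\dots,y_4$. Since $C=P-\theta A$ with $P\succeq\rho'\Id$ and $0\preceq A\preceq P$, condition \eqref{eq:adm} shows that $C$ is invertible and
\begin{equation}\label{eq:inv}
\|C^{-1}\|\le1/(\gamma\rho').
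\end{equation}

Let $\Sigma=\diag(\sigma_0,\dots,\sigma_4)=\diag(0,1,-\theta,\theta,-1)$. Both sums in $C$ telescope under conjugation by $E$, so $C-ECE^*=Y\Sigma Y^*$. Equivalently,
\begin{equation}\label{eq:disp}
CE-EC=Y\Sigma Y^*E .
\end{equation}
Put $V=C^{-1}Y$. Multiplying \eqref{eq:disp} by $C^{-1}$ on both sides gives
\begin{equation}\label{eq:comm}
C^{-1}E=EC^{-1}-V\Sigma Y^*EC^{-1}.
\end{equation}
The algorithm never forms $C$ or $V$. It works only with the $5\times5$ \emph{moments}
\[
M(l)=Y^*E^lV,\qquad l\in\Z .
\]
We call $(M(l))_{|l|\le r}$ the \emph{window} of radius $r$.

A \emph{step} increases one $b_i$ by $1$ and leads to another state. Let $\Pi$ be the diagonal matrix whose only nonzero entry is a $1$ in position $i$. Marking the new state by a prime, we have
\begin{equation}\label{eq:step}
C'=C-\sigma_iy_iy_i^*,\qquad Y'=Y(\Id-\Pi)+EY\Pi .
\end{equation}

\begin{lemma}\label{lem:step}
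The pivot $\kappa=1-\sigma_iM(0)[i,i]$ is nonzero, and $\det C'=\kappa\det C$. Define
\[
Z=\Id-\Pi-\Sigma M(1)\Pi,\qquad
\Theta_0=Z+\frac{\sigma_i}{\kappa}\,\Pi\bigl(M(0)Z+M(1)\Pi\bigr),\qquad\Theta_1=\Pi .
\]
Then $V'=V\Theta_0+EV\Theta_1$. Moreover,
\[
M'(l)=(\Id-\Pi)J(l)+\Pi J(l-1),\qquad\text{where }J(l)=M(l)\Theta_0+M(l+1)\Theta_1 .
\]
\end{lemma}

\begin{proof}
The first claim is the determinant formula for a rank-one update, together with the invertibility of $C'$. By \eqref{eq:comm}, $C^{-1}EY=EV-V\Sigma M(1)$. Hence
\[
C^{-1}Y'=VZ+EV\Pi,\qquad Y^*C^{-1}Y'=M(0)Z+M(1)\Pi .
\]
The Sherman--Morrison formula reads $C'^{-1}=C^{-1}+\sigma_i\kappa^{-1}V\Pi Y^*C^{-1}$. Applying it to $Y'$ gives the formula for $V'$, and so $Y^*E^lV'=J(l)$. The formula for $M'$ follows because $(Ey_i)^*E^l=y_i^*E^{l-1}$.
\end{proof}

The next lemma will let us add the endpoint corrections of Lemma~\ref{lem:quad}.

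\begin{lemma}\label{lem:leaf}
Let $U=[\,Y\ \ EY\ \cdots\ E^{q-1}Y\,]$, let $\Omega$ be a $5q\times5q$ matrix, and suppose that $\wt C=C+U\Omega U^*$ is invertible. Given $\Omega$, $\det C$ and the window of radius $q$, one can compute $\det\wt C$ and $x^*\wt C^{-1}x$ in $O(q^3)$ operations.
\end{lemma}

\begin{proof}
Let $M_r(l)=Y^*E^lC^{-1}E^rY$. Then $M_0=M$, and \eqref{eq:comm} gives
\begin{equation}\label{eq:Mr}
M_{r+1}(l)=M_r(l+1)-M(l)\Sigma M_r(1).
\end{equation}
This recursion yields $M_r(l)$ for $0\le r<q$ and $-q\le l\le q-r$ in $O(q^2)$ operations. These matrices include the blocks $M_r(-l)$, $0\le l,r<q$, of $H=U^*C^{-1}U$. Since $\wt CC^{-1}U=U(\Id+\Omega H)$, we have
\begin{equation}\label{eq:wood}
\det\wt C=\det C\,\det(\Id+\Omega H),\qquad \wt C^{-1}U=C^{-1}U(\Id+\Omega H)^{-1}.
\end{equation}
The first column of $U$ is $x$, so $x^*\wt C^{-1}x$ is the first diagonal entry of $H(\Id+\Omega H)^{-1}$.
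\end{proof}

\subsection{Moving the band edges many times}
We call $\Theta_0+z\Theta_1$ the \emph{transfer polynomial} of a step. The transfer polynomial of $n$ consecutive steps is the product of theirs, taken from left to right. Write it as $\sum_{r=0}^nz^r\Theta_r$, and suppose that $b_i$ is increased $n_i$ times, with $n_0=0$. By Lemma~\ref{lem:step} and induction, the final state has $V^{\rm new}=\sum_rE^rV\Theta_r$, and
\begin{equation}\label{eq:jump}
\text{row $i$ of }M^{\rm new}(l)\ =\ \text{row $i$ of }\sum_{r=0}^nM(l-n_i+r)\,\Theta_r .
\end{equation}
Thus, for every $p\ge0$, the transfer polynomial and the old window of radius $p+n$ determine the new window of radius $p$. The computation is a convolution, and takes $O((p+n)\log(2(p+n)))$ operations by the FFT.

\begin{lemma}\label{lem:dc}
Consider a path of $n\ge1$ steps and integers $q_1,\dots,q_n\ge0$, and put $n'=n+\sum_sq_s$. Suppose that we know $\det C$ and the window of radius $n+\max_sq_s$ at the initial state. Then in $O(n'\log^2(2n'))$ operations we can compute, for every $s$, the value of $\det C$ and the window of radius $q_s$ at the state reached after $s$ steps.
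\end{lemma}

\begin{proof}
For a segment of consecutive steps, define its \emph{size} to be its number of steps plus the largest $q_s$ in it. We use a recursive procedure. It receives the window at the start of a segment, with radius equal to the size of the segment, and it returns the transfer polynomial of the segment.

For a single step, it applies Lemma~\ref{lem:step} and reports the pivot and the requested window. A longer segment is split into two halves, and the procedure does the following.
\begin{enumerate}
\item It calls itself on the first half.
\item It uses the returned polynomial and \eqref{eq:jump} to compute the window at the midpoint. The available radius is at least the size of the second half.
\item It calls itself on the second half.
\item It multiplies the two returned polynomials.
\end{enumerate}
Apart from its recursive calls, a segment of size $p$ costs $O(p\log(2p))$ operations. The sizes on each of the $O(\log(2n))$ levels sum to at most $n'$. The determinants are obtained as running products of the pivots.
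\end{proof}

\subsection{Proof of Theorem~\ref{thm:scan}}
Set
\[
\eta=\frac{\eps\beta\gamma^3}{6N},\qquad q=\lceil\log_2(N/\eta)\rceil=O(\Lambda),\qquad\rho'=\rho+\eta .
\]
With the notation of Lemma~\ref{lem:quad}, let
\[
\wt C_i=\rho'\Id+\wt B_{[-1/2,1/2]}-\theta\wt B_{\cA_i}.
\]
The algorithm outputs $\wt F_i=x^*\wt C_i^{-1}x$ and $\wt\Delta_i=\det\wt C_i$.

We first bound the error. The matrix $X=B^{-1/2}(B-\theta B_{\cA_i})B^{-1/2}$ is normal with eigenvalues $1-\theta\lambda_k$, so $\|X^{-1}\|\le1/\gamma$. By Lemma~\ref{lem:quad}, the matrix $\wt X=B^{-1/2}\wt C_iB^{-1/2}$ satisfies $\|\wt X-X\|\le(2+|\theta|)\eta/\beta\le3\eta/(\beta\gamma)$. Therefore
\[
\xi:=\|X^{-1}\|\,\|\wt X-X\|\le\frac{\eps\gamma}{2N}.
\]
It follows that $\wt X$ is invertible, and that
\[
\|\wt X^{-1}-X^{-1}\|\le\frac{\xi}{\gamma(1-\xi)}\le\eps,\qquad
\Bigl|\frac{\det\wt X}{\det X}-1\Bigr|\le(1+\xi)^N-1\le\eps .
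\]
Since $\|B^{-1/2}x\|_2^2=\cE$, these are the required bounds.

To compute the outputs, start at the state in which all four entries equal $-L/2$, and advance $b_4$ to $L/2$. Then, for $i=1,\dots,m$, advance first $b_3$ to $\fl{c_iL}$ and then $b_2$ to $\fl{a_iL}$. Because the bands are ordered, this is a path of states, and it has at most $3L$ steps. At the state reached for $\cA_i$,
\[
\wt C_i=C+G_{1/2}-G_{-1/2}-\theta(G_{c_i}-G_{a_i}).
\]
This has the form required in Lemma~\ref{lem:leaf}, with a diagonal $\Omega$ made up of quadrature weights times entries of $-\Sigma$. We apply Lemma~\ref{lem:dc} with radius $q$ at these states and radius $0$ elsewhere, and then apply Lemma~\ref{lem:leaf} to each band. The cost is
\[
O\bigl((L+mq)\Lambda^2+mq^3\bigr)=O(T\Lambda^2+m\Lambda^3).
\]

It remains to supply the initial window, whose radius is $p=O(L+q)$. At the initial state, $C=\rho'\Id$ and $M(l)=Y^*E^lY/\rho'$, which does not depend on $\theta$. Each entry is an exponential sum $\sum_n\alpha_n\zeta_n^l$ with $\zeta_n=e^{j2\pi t_n/L}$. For $0\le l\le p$, these sums are the Taylor coefficients of $\sum_n\alpha_n/(1-\zeta_nz)$. We add the fractions in a binary tree and perform one power series division, which takes $O(N\log^2(2N)+p\log p)$ operations \cite{GG}. Negative $l$ are treated in the same way with $\overline{\zeta_n}$. \qed

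\subsection{Proof of Theorem~\ref{thm:main}}
We use an explicit rational approximation of a step function.

\begin{lemma}\label{lem:rat}
Let $\gamma,\eps_1\in(0,\frac12)$ and $h=1/\log(6/\eps_1)$. Let $v_1,\dots,v_r$ be the integer powers of $e^h$ that lie in $[\eps_1\gamma/4,\,4/\eps_1]$, so that $r=O(\log\frac1{\eps_1}\log\frac1{\gamma\eps_1})$. Then
\[
\phi(y)=\frac12+\frac h\pi\sum_{l=1}^r\frac{yv_l}{y^2+v_l^2}
\]
satisfies $-\eps_1\le\phi\le1+\eps_1$ on $\R$, and $|\phi(y)-\mathbf 1_{\{y>0\}}|\le\eps_1$ for $\gamma\le|y|\le1$.
\end{lemma}

\begin{proof}
Since $\phi(-y)=1-\phi(y)$, we may assume $y>0$. By Poisson summation, the sum over all powers of $e^h$ is
\[
\frac h{2\pi}\sum_{l\in\Z}\sech(lh-\log y)=\frac12\sum_{n\in\Z}\sech(\pi^2n/h)\,e^{j2\pi n(\log y)/h}.
\]
This differs from $\frac12$ by at most $3e^{-\pi^2/h}\le\eps_1/2$. All terms on the left are positive, so $\frac12\le\phi(y)\le1+\eps_1/2$. Now let $\gamma\le y\le1$. We have $yv/(y^2+v^2)\le\min(v/\gamma,1/v)$, so each of the two omitted tails contributes at most $\frac{h}{\pi(1-e^{-h})}\cdot\frac{\eps_1}{4}\le\frac{\eps_1}4$.
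\end{proof}

Let $\mu=1-\delta$ and $\eps_1=\eps/(2N)$, so that $r=O(\Lambda^2)$. Define $g_k=1$ if $\lambda_k\ge\mu+\gamma$, and $g_k=0$ if $\lambda_k\le\mu-\gamma$. Otherwise, let $g_k$ be the point of $[0,1]$ nearest to $\phi(\lambda_k-\mu)$. These weights form a $\gamma$-cutoff at $\mu$, and $|g_k-\phi(\lambda_k-\mu)|\le\eps_1$. It therefore suffices to compute $\sum_k\phi(\lambda_k-\mu)\hS_k$ to within $\eps\cE/2$, and $\sum_k\phi(\lambda_k-\mu)$ to within $\eps/2$, in every band.

With $\theta_l=1/(\mu+jv_l)$, we have
\[
\phi(\lambda-\mu)=\frac12-\frac h\pi\sum_{l=1}^r\operatorname{Re}\frac{v_l\theta_l}{1-\theta_l\lambda},\qquad|v_l\theta_l|\le1 .
\]
Moreover, $|\theta_l|\le1/v_l$, and $|1-\theta_l\lambda|\ge v_l/(1+v_l)$ for real $\lambda$. So each $\theta_l$ satisfies \eqref{eq:adm} with $\gamma$ replaced by $\gamma_1=\eps_1\gamma/8$. Put $\eps_2=\eps/(2r+2)$. It is now enough to compute $F_\cA(0)$ and all $F_\cA(\theta_l)$ to within $\eps_2\cE$, and to compute
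\[
\Psi_\cA(\theta)=\sum_k\frac1{1-\theta\lambda_k}=N+\theta\sum_k\frac{\lambda_k}{1-\theta\lambda_k}
\]
at each $\theta=\theta_l$ to within $\eps_2$.

Theorem~\ref{thm:scan} provides the values of $F_\cA$. For $\Psi_\cA$, let $\tau=\eps_2\gamma_1^3/(2N^2)$. Then $\theta-\tau$ satisfies \eqref{eq:adm} with $\gamma_1/2$, and
\[
\frac{\Delta_\cA(\theta-\tau)}{\Delta_\cA(\theta)}=\prod_k\Bigl(1+\frac{\tau\lambda_k}{1-\theta\lambda_k}\Bigr).
\]
This product has modulus at most $2$, and it differs from its first-order expansion in $\tau$ by at most $(\tau N/\gamma_1)^2$. Hence
\[
\Bigl|N+\frac\theta\tau\Bigl(\frac{\Delta_\cA(\theta-\tau)}{\Delta_\cA(\theta)}-1\Bigr)-\Psi_\cA(\theta)\Bigr|\le\frac{\tau N^2}{\gamma_1^3}=\frac{\eps_2}2 .
\]
Relative errors of at most $\eps_3=\eps_2\tau\gamma_1/16$ in the two determinants change their ratio by at most $8\eps_3$, and so they add at most $\eps_2/2$ to this error.

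In total we apply Theorem~\ref{thm:scan} at $2r+1=O(\Lambda^2)$ values of $\theta$, with the tolerances $\gamma_1/2$ and $\eps_3$. Both tolerances are $2^{-O(\Lambda)}$, and the precomputation is shared. This proves \eqref{eq:guar} and the operation count. If no eigenvalue is within $\gamma$ of $1-\delta$, then $g_k$ is the indicator of $k<K_\delta(\cA_i)$, which gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:fixedK}}
We will use the construction in the proof of Theorem~\ref{thm:main} with $\gamma/2$ in place of $\gamma$. Its tolerances do not depend on $\mu$, so we can fix $q$ and $\rho'$ once.

Sort the bands by their left endpoints and let $p_i=\fl{c_iL}-\fl{a_iL}\le L|\cA_i|+1$. Take $\theta=0$, and follow a path that visits in turn the states with $b_2=b_3=\fl{a_iL}$ and $b_4=L/2$. At the $i$th of these states, request the window of radius $p_i+q$. By Lemma~\ref{lem:dc}, this costs $O((N+T(1+\ell)+m\Lambda)\Lambda^2)$ operations, including the initial window.

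At a state with $b_2=b_3$, neither $C$ nor the moments depend on $\theta$. For any $\theta$, we can therefore restart from the $i$th stored window, advance $b_3$ by $p_i$ steps, and apply Lemma~\ref{lem:leaf}. This gives the outputs of Theorem~\ref{thm:scan} for the single band $\cA_i$ in $O(T|\cA_i|\Lambda^2+\Lambda^3)$ operations. Consequently, for any $\mu\in(0,1)$, we obtain a pair $(\wt P(\mu),\wt K(\mu))$ satisfying \eqref{eq:guar} for a $\gamma/2$-cutoff at $\mu$ in $O(T|\cA_i|\Lambda^4+\Lambda^5)$ operations. At $\mu=0$ we use the cutoff $g\equiv1$ and the pair $(\wt F,N)$, where $\wt F$ is the computed value of $F_{\cA_i}(0)=\cE$. At $\mu=1$ we use $g\equiv0$ and the pair $(0,0)$.

Write $K=K_i$. In $O(\Lambda)$ rounds of bisection we find $\mu_-<\mu_+$ with
\[
\mu_+-\mu_-\le\gamma,\qquad\wt K(\mu_-)\ge K>\wt K(\mu_+).
\]
Take the convex combination of the two pairs whose second entry is $K$. The same combination of the two cutoffs is a $\gamma$-cutoff $(g_k)$ at $\mu=(\mu_-+\mu_+)/2$, and it satisfies \eqref{eq:guar}. Summing the costs over the bands gives the stated count.

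Now suppose that $\lambda_{K-1}-\lambda_K\ge2\gamma$. If $\lambda_K\le\mu-\gamma$, then $g_k=0$ for all $k\ge K$. Otherwise $\lambda_{K-1}>\mu+\gamma$, and $g_k=1$ for all $k<K$. In either case, $|\sum_kg_k-K|\le\eps$ forces $|g_k-\mathbf 1_{\{k<K\}}|\le\eps$ for every $k$. This proves the error bound.

Finally, if the times are distinct integers, then $B=(1+\rho)\Id$. Bands of equal width then have the same eigenvalues, and hence the same weights $g_k$. We perform the bisection for one band and apply Theorem~\ref{thm:main} to all bands at $\mu_-$ and $\mu_+$, using the trivial cutoffs above if $\mu_-=0$ or $\mu_+=1$. \qed

\subsection{Proof of Theorem~\ref{thm:bits}}
We run the algorithms with $\eps/2$ in place of $\eps$ and show that rounding accounts for less than the other half. Assume $x\ne0$ and scale it so that $\frac12\le\|x\|_2\le1$. Then $\cE\ge1/(4N+4)$.

In this subsection, $\Gamma$ denotes a bound of the form $2^{O(\Lambda)}$, which may increase from one use to the next. All dimensions are at most $\Gamma$, so the choice of norms does not matter. By \eqref{eq:inv}, at every state the matrices $C^{-1}$, $Y$, $\Sigma$ and $M_r(l)$ are bounded by $\Gamma$.

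The main point is that a whole segment of the path is well conditioned, however many steps it has.

\begin{lemma}\label{lem:cond}
There is a $\Gamma=2^{O(\Lambda)}$ with the following property. Take any segment of the path, with $n$ steps. Replace its initial window of radius $n$ by arbitrary matrices within $1/\Gamma$ of the true ones, and apply the formulas of Lemma~\ref{lem:step} exactly. Then no pivot vanishes. The transfer polynomial of the segment is bounded by $\Gamma$, and it is a $\Gamma$-Lipschitz function of the window.
\end{lemma}

\begin{proof}
Perturbed moments need not come from any sampling pattern, so we realize them in a formal model. Extend the perturbed window to all $l\in\Z$ by the true moments. Replace $\C^N$ by the space $\C[z]^5$ of polynomial vectors, and let $E$ be multiplication by $z$. Let both $Y$ and $V$ be the $5\times5$ identity matrix. Replace the product $y^*v$ by the bilinear form determined by $\langle z^l\Id,z^r\Id\rangle=M(r-l)$, so that $\langle Ey,Ev\rangle=\langle y,v\rangle$. Define a linear operator $C$ by
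\begin{equation}\label{eq:formal}
C(z^r\Id)=z^r\Id+\sum_{l=1}^rz^{r-l}\,\Sigma M(l),\qquad r\ge0 .
\end{equation}
This operator is unitriangular with respect to degree, and so it is invertible. It satisfies $CV=Y$ and
\[
CEv-ECv=Y\Sigma\langle Y,Ev\rangle ,
\]
which is \eqref{eq:disp}.

Define steps by \eqref{eq:step}. A step adds $-\sigma_iy_i\langle y_i,Ev\rangle+\sigma_iEy_i\langle Ey_i,Ev\rangle$ to the left side of the last identity. This is exactly the change in the right side, so \eqref{eq:disp} persists. Also, if $C$ is invertible, then $C'$ is invertible exactly when the pivot is nonzero. The derivations of \eqref{eq:comm}, \eqref{eq:Mr} and the formulas for $V'$ and $M'$ use only these facts, so they hold in the formal model as long as the pivots are nonzero. Since the initial $V$ is the identity, the transfer polynomial of the segment is the final $V$.

Let $U=[\,Y\ \ EY\ \cdots\ E^nY\,]$ and $H=\langle U,C^{-1}U\rangle$. The final operator is $C^{\rm new}=C+U\Omega\langle U,\cdot\rangle$, where $\Omega$ is diagonal with entries among $0$ and the $-\sigma_i$. It is invertible exactly when $\Id+\Omega H$ is. The final $Y$ consists of five columns of $U$. By the second identity in \eqref{eq:wood}, the transfer polynomial therefore consists of five columns of
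\begin{equation}\label{eq:closed}
C^{-1}U(\Id+\Omega H)^{-1}.
\end{equation}

We first bound these factors at the true window. There, \eqref{eq:Mr} shows that the formal $M_r(l)$ equal the true ones, so $H$ is the true matrix and is bounded by $\Gamma$. Iterating \eqref{eq:comm} gives
\[
C^{-1}(z^r\Id)=z^r\Id-\sum_{l<r}z^{r-1-l}\,\Sigma M_l(1),
\]
so $C^{-1}$ is bounded by $\Gamma$ on polynomials of degree at most $n$. In terms of the true $N\times N$ matrices,
\[
(\Id+\Omega H)^{-1}=\Id-\Omega\,U^*(C^{\rm new})^{-1}U,
\]
and this is bounded by $\Gamma$ because of \eqref{eq:inv}.

By \eqref{eq:formal}, the restriction of $C$ to degree at most $n$ is an affine function of the window. A Neumann series now shows that $C^{-1}U$, and hence $H$, is bounded by $\Gamma$ and $\Gamma$-Lipschitz within distance $1/\Gamma$ of the true window. A second Neumann series gives the same for $(\Id+\Omega H)^{-1}$, and hence for \eqref{eq:closed}. The argument applies to every initial part of the segment, so no pivot vanishes.
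\end{proof}

Let $\mathsf u$ be the unit roundoff. We use the standard error bounds for the FFT and for Householder QR \cite{Higham}. In particular, an FFT product of polynomials bounded by $\Gamma$ has error at most $\Gamma\mathsf u$.

\emph{The initial window.} We compute the sums $\sum_n\alpha_n\zeta_n^l$, $|l|\le p$, as in \cite{AD}. Round the argument of each $\zeta_n$ to a multiple of $2\pi/p'$, where $p'$ is a power of two in $[4p,8p)$. The remaining factor of $\zeta_n^l$ is $e^{jl\varphi_n}$ with $|l\varphi_n|\le1$. Expand it in $O(\log(1/\mathsf u))$ Taylor terms, and use one FFT for each term. The resulting window has error at most $\Gamma\mathsf u$.

\emph{The recursion of Lemma~\ref{lem:dc}.} We attach two errors to each call. Its \emph{input error} is the distance between the window it receives and the true window. Its \emph{own error} is the distance between the polynomial it returns and the polynomial that exact arithmetic would produce from the window it received. As long as all errors remain below $1/\Gamma$, the following statements hold.
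\begin{itemize}
\item A call on a single step has own error at most $\Gamma\mathsf u$, because the true pivot satisfies $|1/\kappa|=|1+\sigma_iy_i^*C'^{-1}y_i|\le\Gamma$.
\item Suppose that both subcalls of a call have own error at most $e$. Then the computed midpoint window is within $\Gamma(e+\mathsf u)$ of the one that exact arithmetic would produce from the received window. By Lemma~\ref{lem:cond} for the second half, the call has own error at most $\Gamma(e+\mathsf u)$.
\item Suppose that a call has input error $e'$ and that its first subcall has own error at most $e$. By Lemma~\ref{lem:cond} for the first half, both subcalls have input error at most $\Gamma(e'+e+\mathsf u)$.
\end{itemize}
Own errors thus grow by a factor $\Gamma$ for each level going up the recursion tree, and input errors grow by a factor $\Gamma$ for each level going down. The tree has $O(\Lambda)$ levels, so all errors are at most $2^{O(\Lambda^2)}\mathsf u$. We take $\mathsf u=2^{-c\Lambda^2}$ with a sufficiently large constant $c$. Induction in the order of execution then shows that all errors do remain below $1/\Gamma$.

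The reported windows therefore have error at most $2^{O(\Lambda^2)}\mathsf u$. The pivots, and hence their running products, have relative errors of the same order. The restarts in the proof of Theorem~\ref{thm:fixedK} contribute one more factor $2^{O(\Lambda^2)}$.

\emph{The remaining operations.} The computation of the quadrature weights and the recursion \eqref{eq:Mr} each have $O(\Lambda)$ stages, and each stage magnifies errors by at most $\Gamma$. In Lemma~\ref{lem:leaf}, the matrix $\Id+\Omega H$ and its inverse $\Id-\Omega U^*\wt C^{-1}U$ are bounded by $\Gamma$. Householder QR therefore gives its determinant and its inverse with a further loss of at most a factor $\Gamma$. Rounding $\theta$ changes $F_\cA$ and $\log\Delta_\cA$ by at most $\Gamma\mathsf u$. The final outputs are linear combinations, with coefficients at most $\Gamma$, of values of $F_\cA$ and of bounded ratios of determinants. The bisection uses these outputs only through \eqref{eq:guar}.

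The total rounding error is thus $2^{O(\Lambda^2)}\mathsf u$, which is below the required tolerance when $c$ is large enough. Each arithmetic operation or elementary function on $O(\Lambda^2)$-bit words costs $\Lambda^{O(1)}$ bit operations. \qed

\end{document}
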